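# A short proof of the substitution principle for linear spectral statistics of high-dimensional sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The substitution principle of Zheng, Bai and Yao states that linear spectral statistics of the unbiased sample covariance matrix obey the central limit theorem (CLT) of the non-centered matrix, with $n-1$ in place of $n$ in the centering. We give a short proof under the original assumptions. The unbiased matrix is compared directly with the non-centered matrix of the first $n-1$ observations, through one ratio of determinants. We also prove the non-centered CLT, for general second and fourth moments, from a telescoping sum that yields the centering, the mean and the covariance together. The same comparison applies to Fisher matrices.

## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be $p$-dimensional observations with mean $\mu$ and covariance matrix $\Sigma$, and let $N=n-1$. We study the matrices
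$$
S=\frac1N\sum_{j=1}^{n}(\mathbf x_j-\bar{\mathbf x})(\mathbf x_j-\bar{\mathbf x})^*,\qquad
S^0=\frac1N\sum_{j=1}^{N}(\mathbf x_j-\mu)(\mathbf x_j-\mu)^* .
$$
Many tests on $\Sigma$ use a *linear spectral statistic* (LSS) $\operatorname{tr}f(S)$, whereas random matrix theory deals more readily with $S^0$. For Gaussian data the two matrices have the same law. The *substitution principle* of Zheng, Bai and Yao [16] says that, for $p$ proportional to $n$, their LSS obey the same CLT under a fourth-moment condition alone. An earlier form appears in [15].

The CLT for $S^0$ is due to Bai and Silverstein [1]. Their moment restrictions were relaxed in [11], [9] and [16]. These proofs, like the recent extension [13], study the resolvent process and treat its fluctuation and its bias separately.

For $S$, Pan [10] computed the effect of subtracting the sample mean for real i.i.d. entries. The proof in [16] expands the resolvent to third order in a perturbation made of all cross products of observations. It estimates the resulting multiple sums, and then checks that their limit cancels the change of centering. Isotropic local laws also cover centered matrices [4], under stronger moment assumptions.

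Our proof has two independent parts.

* Both $S$ and $S^0$ are rank-one perturbations of one matrix. The ratio of their shifted determinants is therefore a ratio of two scalars, and the Efron–Stein inequality shows that these are asymptotically equal. No correction term has to be computed. This is the whole substitution step (Section 4.1).
* For $S^0$, we replace the observations one at a time by a fixed multiple of $\Sigma$ and sum the increments of the log-determinant. The limiting mean and covariance both come from the equation $q'=\rho q^2$.

No CLT for random matrices and no lemma of [16] is used in these two parts. Apart from basic properties of the Marčenko–Pastur law, the only input from random matrix theory is the Bai–Yin bound on extreme eigenvalues, on which [1] and [16] also rely.

Several ideas are borrowed. Centering is already viewed as a rank-one perturbation in [10]. Our interpolation is a variant, with nonrandom coefficients, of the one Cheng and Montanari [6] use to obtain deterministic equivalents. Telescoping a log-determinant goes back to Girko, and logarithmic variance formulas like ours appear in [7]. Extending a CLT from a dense class of test functions follows Shcherbina [12].

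Sections 2 and 3 state the results and Section 4 proves them. The Appendix discusses the limiting parameters.

## 2. The substitution principle for the unbiased sample covariance matrix

The assumptions are those of [16].

**Assumption (a).** $\mathbf x_j=\mu+\Gamma X_j$, where $\Gamma$ is $p\times p$ and $X_j=(X_{1j},\dots,X_{pj})^T$. For each $n$, the $X_{ij}$ are independent, real or complex, with $EX_{ij}=0$, $E|X_{ij}|^2=1$, and common values of $EX_{ij}^2$ and $E|X_{ij}|^4$. Put $\alpha=|EX_{ij}^2|^2$ and $\beta=E|X_{ij}|^4-\alpha-2$. For every $\eta>0$,
$$
\Lambda_n(\eta):=\frac1{np}\sum_{i,j}E|X_{ij}|^4\mathbf 1_{\{|X_{ij}|\ge\eta\sqrt n\}}\to0 .
$$

**Assumption (b).** $p/n\to y\in(0,\infty)$.

**Assumption (c).** $\Sigma=\Gamma\Gamma^*$ has bounded norm, and its spectral distribution $H_p$ converges weakly to $H$.

**Assumption (d1).** $\Gamma$ is real or $\alpha=0$.

**Assumption (d2).** $\Gamma^*\Gamma$ is diagonal or $\beta=0$.

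Let $F^{y,H}$ be the Marčenko–Pastur law of index $(y,H)$, and put $y_N=p/N$. The Stieltjes transform $\underline m$ of the probability measure $\underline F^{y,H}=(1-y)\delta_0+yF^{y,H}$ satisfies
$$
z=-\frac1{\underline m(z)}+y\int\frac{t\,dH(t)}{1+t\underline m(z)} .\tag{2.1}
$$
As in [16, (2.2)], test functions are analytic near the supporting interval
$$
\mathcal I=\big[(1-\sqrt y)_+^2\liminf\lambda_{\min}(\Sigma),\ (1+\sqrt y)^2\limsup\lambda_{\max}(\Sigma)\big].
$$
For any $\delta>0$, its closed $\delta$-neighbourhood $\mathcal I_\delta\subset\mathbb R$ supports $F^{y_N,H_p}$ for large $n$; see [2] for these facts. Define
$$
a(z,\tilde z)=y\int\frac{t\underline m(z)}{1+t\underline m(z)}\,\frac{t\underline m(\tilde z)}{1+t\underline m(\tilde z)}\,dH(t),
$$
$$
U(z)=\tfrac12\log\{1-\alpha a(z,z)\}-\tfrac12\beta a(z,z),\qquad
V=-\log(1-a)-\log(1-\alpha a)+\beta a .
$$
In each variable, these functions are analytic off $\mathcal I$ and vanish at infinity (Appendix A.1).

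**Theorem 2.1.** *Assume (a)–(d2), and let $f_1,\dots,f_k$ be analytic on an open set containing $\mathcal I$. Then the vector $\big(\operatorname{tr}f_l(S^0)-pF^{y_N,H_p}(f_l)\big)_{l\le k}$ converges in distribution to a Gaussian vector $(X_{f_l})_{l\le k}$ with*
$$
EX_f=-\frac1{2\pi i}\oint f'(z)U(z)\,dz,\qquad
\operatorname{Cov}(X_f,X_g)=-\frac1{4\pi^2}\oint\!\!\oint f'(z)g'(\tilde z)V(z,\tilde z)\,dz\,d\tilde z .\tag{2.2}
$$
*The contours closely surround $\mathcal I$ and are positively oriented.*

This is Theorem 2.1 of [16] for sample size $N$; Appendix A.2 compares the formulas. The main result is Theorem 2.2 of [16].

**Theorem 2.2 (substitution principle).** *Under the same assumptions, $\big(\operatorname{tr}f_l(S)-pF^{y_N,H_p}(f_l)\big)_{l\le k}$ converges in distribution to the same Gaussian vector.*

The link between the two theorems needs neither analyticity nor (d1), (d2).

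**Proposition 2.1.** *Under (a)–(c), $\operatorname{tr}f(S)-\operatorname{tr}f(S^0)\to0$ in probability for every $f\in C^1(\mathbb R)$.*

## 3. The substitution principle for Fisher matrices

Take a second, independent sample $\mathbf y_j=\nu+\Gamma Y_j$, $j\le m$, with the same invertible $\Gamma$. Suppose that it satisfies (a), with its own moments, and that $p/m\to y_2\in(0,1)$. Define $S_y,S_y^0$ in the same way as $S,S^0$, and set $\mathbf F=SS_y^{-1}$ and $\mathbf F^0=S^0(S_y^0)^{-1}$.

**Theorem 3.1.** *Under these conditions and (a)–(c), $\operatorname{tr}f(\mathbf F)-\operatorname{tr}f(\mathbf F^0)\to0$ in probability for every $f\in C^1(\mathbb R)$. If the spectrum of $\mathbf F^0$ lies in a fixed compact set with probability tending to one, then $f$ need only be $C^1$ near that set.*

Thus Zheng's CLT [14] for $\mathbf F^0$, whose ratios are $p/(n-1)$ and $p/(m-1)$, passes to $\mathbf F$. This is the two-sample principle of [16], which likewise takes [14] as given.

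## 4. Proofs

Constants $K$ do not depend on $n$ or $j$. We write $O_q(c)$ for a variable of $L^q$ norm at most $Kc$, and "w.h.p." for "with probability tending to one". Matrix norms are operator norms. We use five standard facts.

**(F1) Quadratic forms.** For nonrandom $D,\tilde D$, direct expansion gives
$$
E(X_j^*DX_j-\operatorname{tr}D)(X_j^*\tilde DX_j-\operatorname{tr}\tilde D)
=\operatorname{tr}D\tilde D+\alpha\operatorname{tr}D\tilde D^T+\beta\sum_iD_{ii}\tilde D_{ii}.
$$
Likewise $X_j^*DX_j$ and $X_j^TDX_j$ have variance at most $Kp\|D\|^2$, and $E|w^*X_j|^4\le K\|w\|^4$ for nonrandom $w$.

**(F2) Efron–Stein inequality** [5, Theorem 3.1]. If $Z,Z_j$ are real square-integrable functions of $X_1,\dots,X_n$ and $Z_j$ does not involve $X_j$, then $\operatorname{Var}Z\le\sum_jE(Z-Z_j)^2$.

**(F3) Martingales** [8, Chapters 2–3]. Martingale differences satisfy $\|\sum d_j\|_{L^4}^2\le K\sum\|d_j\|_{L^4}^2$, by the Burkholder and Minkowski inequalities. If a real martingale difference array satisfies Lindeberg's condition, and the sum of its conditional variances tends in probability to a constant $v$, then $\sum d_j\Rightarrow\mathcal N(0,v)$.

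**(F4) Bai–Yin bound** [2, Chapter 5 and Section 9.7]. Under (a) and (b), any neighbourhood of $[(1-\sqrt y)_+^2,(1+\sqrt y)^2]$ contains the spectrum of $n^{-1}\sum_{j\le n}X_jX_j^*$ w.h.p. Hence the spectrum of $S^0$ lies in $\mathcal I_\delta$ w.h.p.

The bound is usually stated for entries of size $o(\sqrt n)$. To reduce to that case, let $\eta_n\to0$ with $\eta_n\ge n^{-1/8}$ and $\eta_n^{-4}\Lambda_n(\eta_n)\to0$. Truncation at $\eta_n\sqrt n$ changes no entry w.h.p., and restandardizing changes $(X_{ij})$ by $o_P(\sqrt n)$ in Frobenius norm. Everywhere else we work with the original entries.

**(F5) Density of logarithms.** Let $t_0>L>0$, and let $\mathcal L$ be the real span of $1$ and the functions $\log(z+t)$, $t\ge t_0$. Every real polynomial is a uniform limit on $|z|\le L$ of elements of $\mathcal L$. Indeed, subtract from $\log(1+z/t)$ its Taylor polynomial of degree $k-1$, multiply by $t^k$, let $t\to\infty$, and use induction on $k$. In particular, $\mathcal L$ is dense in $C^1[0,L/2]$.

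Throughout, $r_j=N^{-1/2}\Gamma X_j$.

### 4.1. Proofs of Proposition 2.1 and Theorem 2.2

With $B=\sum_{j\le n}r_jr_j^*$ and $u=n^{-1/2}\sum_{j\le n}r_j$, we have
$$
S=B-uu^*,\qquad S^0=B-r_nr_n^* .\tag{4.1}
$$

**Step 1: determinants.** Fix $t>0$. We show that, uniformly over nonrandom $P\ge tI$,
$$
\log\det(S+P)-\log\det(S^0+P)\to0\quad\text{in probability}.\tag{4.2}
$$
Put
$$
G=(B+P)^{-1},\quad G_j=(B-r_jr_j^*+P)^{-1},\quad \phi=1-u^*Gu,\quad
\kappa_j=1-r_j^*Gr_j=\frac1{1+r_j^*G_jr_j}.
$$
By (4.1), the difference in (4.2) equals $\log(\phi/\kappa_n)$. The number $c=(1+N^{-1}E\operatorname{tr}\Sigma G)^{-1}$ is bounded away from zero, so it suffices to show that $\kappa_n$ and $\phi$ are both close to $c$.

The matrix $G_j-G$ has rank at most one and norm at most $1/t$. Hence $|\operatorname{tr}\Sigma(G_j-G)|\le K$, and (F2) gives $\operatorname{Var}(N^{-1}\operatorname{tr}\Sigma G)\le K/n$. With (F1), this yields
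$$
\kappa_j=c+O_2(n^{-1/2}).\tag{4.3}
$$

Completing the square shows that $\phi$ is the value of a ridge regression:
$$
\phi=\min_w\Big\{w^*Pw+\sum_{j\le n}|n^{-1/2}-r_j^*w|^2\Big\}.
$$
Omit the $j$th summand, and let $\phi_j$ be the new minimum. It is attained at $w_j=G_j(u-n^{-1/2}r_j)$, which is independent of $r_j$ and satisfies $t\|w_j\|^2\le\phi_j\le1$. Thus $\xi_j=r_j^*w_j$ has mean zero and is $O_4(n^{-1/2})$. Using $w_j$ as a trial vector gives $0\le\phi-\phi_j\le|n^{-1/2}-\xi_j|^2$. By (F2), $\operatorname{Var}\phi\le K/n$.

Finally, $r_j^*G=\kappa_jr_j^*G_j$ gives $r_j^*Gu=\kappa_j\xi_j+n^{-1/2}(1-\kappa_j)$. Summing over $j$, and using $E\xi_j=0$ and (4.3),
$$
E\phi=\frac1n\sum_jE\kappa_j-\frac1{\sqrt n}\sum_jE(\kappa_j-c)\xi_j=c+O(n^{-1/2}).
$$
This proves (4.2).

**Step 2: test functions.** By (F4), there is an $L$ with $\|B\|\le L/2$ w.h.p. By (4.1) and interlacing, the eigenvalue counting functions of $S$ and $S^0$ differ by at most one. So, w.h.p.,
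$$
|\operatorname{tr}f(S)-\operatorname{tr}f(S^0)|\le\int_0^{L/2}|f'(x)|\,dx\qquad\text{for all }f\in C^1 .
$$
For $f\in\mathcal L$, the left side tends to zero in probability by (4.2). Now (F5) proves Proposition 2.1.

**Step 3: localization.** Apply the proposition to a smooth function $g\ge0$ that vanishes on $\mathcal I_\delta$ and equals one off $\mathcal I_{2\delta}$. Since $\operatorname{tr}g(S^0)=0$ w.h.p., the spectrum of $S$ lies in $\mathcal I_{2\delta}$ w.h.p. For small $\delta$, each $f_l$ agrees on $\mathcal I_{2\delta}$ with a function in $C^1(\mathbb R)$. Hence $\operatorname{tr}f_l(S)-\operatorname{tr}f_l(S^0)\to0$ in probability, and Theorem 2.2 follows from Theorem 2.1. ∎

### 4.2. Proof of Theorem 2.1

Let $\nu_n=\sum_i\delta_{\lambda_i(S^0)}-pF^{y_N,H_p}$, and let $E_j$ denote conditional expectation given $X_1,\dots,X_j$. By linearity and the Cramér–Wold device, it suffices to treat $\nu_n(f)$ for one $f$ that is real on the real axis. The four lemmas used here are proved in Section 4.4.

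**Step 1: the interpolation.** For $z\notin[0,\infty)$, let $\underline m_N$ be the Stieltjes transform of $\underline F^{y_N,H_p}$, and put $b=-z\underline m_N(z)$. Define
$$
A_j=\sum_{i\le j}r_ir_i^*+\Big(1-\frac jN\Big)b\Sigma-zI\qquad(0\le j\le N),
$$
$$
R_j=(A_j-r_jr_j^*)^{-1}=(A_{j-1}-b\Sigma/N)^{-1}\qquad(1\le j\le N).
$$
The path runs from the nonrandom matrix $A_0=b\Sigma-zI$ to $A_N=S^0-zI$. The inverses exist and are bounded, by Lemma 4.1. Equation (2.1) for $(y_N,H_p)$ gives
$$
\frac1b=1+\frac1N\operatorname{tr}\Sigma A_0^{-1},\qquad
\operatorname{tr}A_0^{-1}=p\int\frac{dF^{y_N,H_p}(x)}{x-z}.\tag{4.4}
$$
The second identity follows from the first and $\operatorname{tr}(b\Sigma-zI)A_0^{-1}=p$. For $z<0$ we deduce
$$
p\int\log(x-z)\,dF^{y_N,H_p}(x)=\log\det A_0+N(b-1-\log b).\tag{4.5}
$$
Indeed, both sides have derivative $-\operatorname{tr}A_0^{-1}$ by (4.4), and both are $p\log|z|+o(1)$ as $z\to-\infty$.

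**Step 2: logarithms.** Choose $t_0$ with $y_N\|\Sigma\|^2\le t_0^2/2$ for all $n$, and fix $z\le-t_0$. Then $1/K\le b\le1$, and $A_j$ and $R_j$ are positive definite. Put
$$
Q_j=b\,\Gamma^*A_j^{-1}\Gamma,\qquad \hat Q_j=b\,\Gamma^*R_j\Gamma,\qquad
\varepsilon_j=\frac{X_j^*\hat Q_jX_j-\operatorname{tr}\hat Q_j}N,\qquad
h_j=\frac bN\operatorname{tr}\Sigma(R_j-A_0^{-1}).
$$
The $\varepsilon_j$ are martingale differences. Lemma 4.1 gives $\|\hat Q_j-Q_{j-1}\|\le K/N$ and $h_j=O_2(1/N)$.

Let $\theta_j=\varepsilon_j+h_j$. By (4.4), $N^{-1}\operatorname{tr}\hat Q_j=1-b+h_j$ and $b(1+r_j^*R_jr_j)=1+\theta_j$. Therefore
$$
\begin{aligned}
\log\frac{\det A_j}{\det A_{j-1}}
&=\log(1+r_j^*R_jr_j)-\log\det(I+\hat Q_j/N)\\
&=(b-1-\log b)+\varepsilon_j+\{\log(1+\theta_j)-\theta_j\}+\frac{\operatorname{tr}Q_{j-1}^2}{2N^2}+O(N^{-2}).
\end{aligned}
$$
By Lemma 4.3 and the bound on $h_j$, we have $\max_j|\theta_j|=o_P(1)$ and $\sum\theta_j^2=\sum E_{j-1}\varepsilon_j^2+o_P(1)$. The last sum is bounded, by (F1). Summing over $j$ and using (4.5), we obtain
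$$
\nu_n(\log(\cdot-z))=\sum_j\varepsilon_j-\frac12\sum_jE_{j-1}\varepsilon_j^2+\frac1{2N^2}\sum_j\operatorname{tr}Q_{j-1}^2+o_P(1).\tag{4.6}
$$

Let a tilde denote evaluation at a second point $\tilde z\le-t_0$. Let $\tau_1(D)=D$, $\tau_2(D)=D^T$, and let $\tau_3(D)$ be the diagonal part of $D$. Put $q_j^{(k)}=N^{-1}\operatorname{tr}Q_j\tau_k(\tilde Q_j)$. By (F1),
$$
E_{j-1}\varepsilon_j\tilde\varepsilon_j=\frac1N\big(q^{(1)}_{j-1}+\alpha q^{(2)}_{j-1}+\beta q^{(3)}_{j-1}\big)+O(N^{-2}).
$$
Lemma 4.2 states that
$$
q_j^{(k)}=\frac{q_0^{(k)}}{1-\rho_kq_0^{(k)}j/N}+O_1(N^{-1/2}),\qquad(\rho_1,\rho_2,\rho_3)=(1,\alpha,0).\tag{4.7}
$$

It remains to find the initial values. The first identity in (4.4) reads $1=b+y_N\int tb(tb-z)^{-1}dH_p(t)$. The right side and its limit are strictly increasing in $b\ge0$, so $\underline m_N(z)\to\underline m(z)$. With $T=\Gamma^*\Gamma$ we have $Q_0=\underline m_NT(I+\underline m_NT)^{-1}$. Hence $q_0^{(1)}\to a=a(z,\tilde z)$.

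If $\alpha\ne0$, then $T$ is real by (d1), so $q_0^{(2)}=q_0^{(1)}$. If $\beta\ne0$, then $T$ is diagonal by (d2), so $q_0^{(3)}=q_0^{(1)}$. Thus, in probability,
$$
\sum_jE_{j-1}\varepsilon_j\tilde\varepsilon_j\to\int_0^1\Big(\frac a{1-as}+\frac{\alpha a}{1-\alpha as}+\beta a\Big)ds=V(z,\tilde z).
$$
Similarly, the second and third terms of (4.6) together converge to
$$
-\tfrac12V(z,z)-\tfrac12\log\{1-a(z,z)\}=U(z).
$$
By (F3) and Lemma 4.3, the variables $\nu_n(\log(\cdot-z))$, $z\le-t_0$, are asymptotically jointly Gaussian with mean $U$ and covariance $V$. By Cauchy's formula for the exterior of a contour, these are the values that (2.2) assigns to logarithms. Since $\nu_n(1)=0$, the theorem holds for all $f\in\mathcal L$.

**Step 3: analytic functions.** Choose $\delta>0$ and a rectangle $\mathcal C$ around $\mathcal I_\delta$, symmetric about the real axis, such that $f$ is analytic on and inside $\mathcal C$. Enlarge $t_0$ so that $t_0>\max_{\mathcal C}|z|$. By Runge's theorem and (F5), there are $g_l\in\mathcal L$ converging to $f$ uniformly on $\mathcal C$.

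The event $\Omega_n=\{\operatorname{supp}\nu_n\subset\mathcal I_\delta\}$ holds w.h.p., and Lemma 4.4 gives
$$
\sup_nE|\nu_n(f-g_l)|\mathbf 1_{\Omega_n}\le K\sup_{\mathcal C}|f-g_l|\to0 .
$$
After integration by parts, both expressions in (2.2) are continuous for the uniform norm on $\mathcal C$. So the CLT passes from the $g_l$ to $f$ [3, Theorem 3.2]. ∎

### 4.3. Proof of Theorem 3.1

By similarity we may take $\Gamma=I$. By (F4) and Step 3 of Section 4.1, w.h.p. all four covariance matrices have norm at most $K$, and $S_y,S_y^0\ge I/K$. For $s\in\{0,1\}$ and $t>0$, put
$$
h(\epsilon)=\log\det(sS+tS_y+\epsilon I)-\log\det(sS^0+tS_y^0+\epsilon I).
$$
Apply (4.2) to each sample in turn, conditionally on the other. This gives $h(\epsilon)\to0$ in probability for each $\epsilon>0$. The two matrices differ by rank at most four, so $\sup_{\epsilon\ge0}|h'(\epsilon)|\le4K/t$ w.h.p. Hence $h(0)\to0$ as well.

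Subtracting the case $s=0$ from the case $s=1$ proves the theorem for $f(x)=\log(x+t)$. The number of eigenvalues of $\mathbf F$ above $x$ equals the number of positive eigenvalues of $S-xS_y$. It therefore differs by at most four from the corresponding number for $\mathbf F^0$. Steps 2 and 3 of Section 4.1 now apply. ∎

### 4.4. Technical lemmas

We keep the notation of Section 4.2 and put $\gamma_j=(1+r_j^*R_jr_j)^{-1}$. Let $d=\operatorname{dist}(z,[0,\infty))$. We write $K_z$ for bounds of the form $K(1+|z|+1/d)^K$, with $K$ independent of $z$.

**Lemma 4.1.** *Let $z\notin[0,\infty)$. Then $\|A_j^{-1}\|,\|R_j\|\le1/d$ and $\|R_j-A_{j-1}^{-1}\|\le K_z/N$. Moreover, for $\|D\|\le1$:*

1. *$\|\operatorname{tr}D(A_j^{-1}-A_0^{-1})\|_{L^2}\le e^{K_z}$ if $D$ is nonrandom;*
2. *$\|\operatorname{tr}D(A_j^{-1}-A_{j-1}^{-1})\|_{L^2}+\|\gamma_j-b\|_{L^2}\le e^{K_z}N^{-1/2}$ if $D$ depends only on $X_1,\dots,X_{j-1}$.*

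*Proof.* We have $b=\int(|z|^2-zx)|x-z|^{-2}d\underline F^{y_N,H_p}(x)$. So $A_j$ and $R_j^{-1}$ have the form $P_1-zP_2$ with $P_1\ge0$ and $P_2\ge I$. The inverse of such a matrix is $R=\sum_iv_iv_i^*/(\lambda_i-z)$, with $\lambda_i\ge0$ and $\sum v_iv_i^*=P_2^{-1}\le I$. It follows that
$$
\|R\|\le1/d,\qquad |1+\operatorname{tr}CR|\ge d/|z|\quad\text{for every }C\ge0 .
$$
For the second bound, take real parts if $\Re z\le0$, and otherwise take the imaginary part of $z(1+\operatorname{tr}CR)$. In particular, $b$, $\gamma_j$ and $\gamma_j^\circ=(1+N^{-1}\operatorname{tr}\Sigma R_j)^{-1}$ are bounded by $|z|/d$.

The resolvent identities
$$
A_j^{-1}-R_j=-\gamma_jR_jr_jr_j^*R_j,\qquad R_j-A_{j-1}^{-1}=\frac bNR_j\Sigma A_{j-1}^{-1}\tag{4.8}
$$
give the remaining norm bound. Put $W=r_j^*R_jDR_jr_j$ and $W^\circ=E_{j-1}W=N^{-1}\operatorname{tr}DR_j\Sigma R_j$, so that $|W^\circ|\le K_z$. By (4.8),
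$$
\operatorname{tr}D(A_j^{-1}-A_{j-1}^{-1})=-(\gamma_jW-\gamma_j^\circ W^\circ)+(b-\gamma_j^\circ)W^\circ+O(K_z/N).\tag{4.9}
$$

By (F1), both $W-W^\circ$ and $e_j=r_j^*R_jr_j-N^{-1}\operatorname{tr}\Sigma R_j$ have conditional mean zero and conditional variance at most $K_z/N$. Also
$$
\gamma_j-\gamma_j^\circ=-\gamma_j\gamma_j^\circ e_j=-(\gamma_j^\circ)^2e_j+\gamma_j(\gamma_j^\circ)^2e_j^2 .
$$
So the conditional mean and the conditional second absolute moment of $\gamma_j-\gamma_j^\circ$ are $O(K_z/N)$. The same holds for
$$
\gamma_jW-\gamma_j^\circ W^\circ=\gamma_j^\circ(W-W^\circ)+(\gamma_j-\gamma_j^\circ)W^\circ+(\gamma_j-\gamma_j^\circ)(W-W^\circ),
$$
by the Cauchy–Schwarz inequality and the boundedness of $\gamma_j-\gamma_j^\circ$.

Let $\sigma_j=\operatorname{tr}\Sigma(A_j^{-1}-A_0^{-1})$. By (4.4),
$$
|b-\gamma_j^\circ|=N^{-1}|b\gamma_j^\circ\operatorname{tr}\Sigma(R_j-A_0^{-1})|\le K_z(1+|\sigma_{j-1}|)/N .
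$$
Thus (4.9) is a martingale difference of variance at most $K_z/N$, plus a term bounded by $K_z(1+|\sigma_{j-1}|)/N$. For nonrandom $D$, summation gives
$$
\|\operatorname{tr}D(A_j^{-1}-A_0^{-1})\|_{L^2}\le K_z+\frac{K_z}N\sum_{i<j}\|\sigma_i\|_{L^2}.
$$
Take $D$ proportional to $\Sigma$. Gronwall's inequality gives $\|\sigma_j\|_{L^2}\le e^{K_z}$, and both assertions follow. ∎

**Lemma 4.2.** *For fixed $z,\tilde z\le-t_0$, (4.7) holds uniformly in $j\le N$.*

*Proof.* Drop the index $k$. The map $\tau$ preserves positivity, does not increase the norm, and satisfies $\operatorname{tr}D\tau(\tilde D)=\operatorname{tr}\tau(D)\tilde D$. By the choice of $t_0$, we have $0\le q_j\le1/2$. With $\Delta=Q_j-Q_{j-1}$,
$$
N(q_j-q_{j-1})=\operatorname{tr}\Delta\tau(\tilde Q_{j-1})+\operatorname{tr}\tau(Q_{j-1})\tilde\Delta+\operatorname{tr}\Delta\tau(\tilde\Delta).
$$
The first two terms are $O_2(N^{-1/2})$, by Lemma 4.1(2).

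Put $v=N^{-1/2}\hat Q_jX_j$. By (4.8), $\Delta$ is the sum of the bounded rank-one matrix $Q_j-\hat Q_j=-(\gamma_j/b)vv^*$ and a matrix of norm $O(1/N)$. Hence
$$
\operatorname{tr}\Delta\tau(\tilde\Delta)=\frac{\gamma_j\tilde\gamma_j}{b\tilde b}\operatorname{tr}\{vv^*\tau(\tilde v\tilde v^*)\}+O(1/N).
$$
The prefactor is bounded and equals $1+O_2(N^{-1/2})$. We evaluate the trace by (F1).

* For $\tau_1$ it is $|v^*\tilde v|^2$, and $v^*\tilde v=q_{j-1}+O_2(N^{-1/2})$.
* For $\tau_2$ it is $|v^T\tilde v|^2$, and $v^T\tilde v=(EX_{11}^2)\,q_{j-1}+O_2(N^{-1/2})$.
* For $\tau_3$ it is $\sum_i|v_i\tilde v_i|^2=O_1(1/N)$, since each coordinate is $O_4(N^{-1/2})$.

In all three cases,
$$
q_j-q_{j-1}=\frac\rho Nq_{j-1}^2+O_1(N^{-3/2}).
$$
This is Euler's scheme for $q'=\rho q^2$. The solution $q(s)=q_0/(1-\rho q_0s)$ stays in $[0,1]$ for $0\le s\le1$. So the errors $\ell_j=E|q_j-q(j/N)|$ satisfy $\ell_0=0$ and $\ell_j\le(1+2/N)\ell_{j-1}+KN^{-3/2}$. Hence $\ell_j\le KN^{-1/2}$. ∎

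**Lemma 4.3.** *For fixed $z\le-t_0$, the $\varepsilon_j$ satisfy Lindeberg's condition. Moreover, $\max_j|\varepsilon_j|$ and $\sum_j(\varepsilon_j^2-E_{j-1}\varepsilon_j^2)$ tend to zero in probability.*

*Proof.* Let $\psi(x)=\min(x^2,x^4)$, so that $\psi(x+x')\le16\{\psi(x)+\psi(x')\}$. Split $N\varepsilon_j$ into three conditionally centered parts. The first is the off-diagonal sum. The other two are the diagonal sums arising from $|X_{ij}|^2\mathbf 1_{\{|X_{ij}|<\eta\sqrt n\}}$ and from $|X_{ij}|^2\mathbf 1_{\{|X_{ij}|\ge\eta\sqrt n\}}$.

Condition on $\hat Q_j$. The first part is $2\Re\sum_i\bar X_{ij}\sum_{l<i}(\hat Q_j)_{il}X_{lj}$. Two applications of the inequality in (F3) bound its fourth moment by $K(\operatorname{tr}\hat Q_j^2)^2\le KN^2$. The second part is a sum of independent variables, with fourth moment at most $K(N^2+\eta^4N^3)$. The third has variance at most $K\sum_iE|X_{ij}|^4\mathbf 1_{\{|X_{ij}|\ge\eta\sqrt n\}}$. Therefore
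$$
\sum_jE\psi(\varepsilon_j)\le K\{N^{-1}+\eta^4+\Lambda_n(\eta)\}.
$$
Since $\eta$ is arbitrary, the left side tends to zero. This gives Lindeberg's condition, and with it the claim on the maximum.

For the last claim, split $\varepsilon_j^2$ according to whether $|\varepsilon_j|\le1$. After conditional centering, the first sum has variance at most $\sum E\psi(\varepsilon_j)$, and the second has $L^1$ norm at most $2\sum E\psi(\varepsilon_j)$. ∎

**Lemma 4.4.** *For every $g$ analytic on and inside $\mathcal C$, we have $E|\nu_n(g)|\mathbf 1_{\Omega_n}\le K\sup_{\mathcal C}|g|$.*

*Proof.* The function $M(z)=\mathbf 1_{\Omega_n}\int(x-z)^{-1}d\nu_n(x)$ is analytic off $\mathcal I_\delta$. By Cauchy's formula, it suffices to bound $E|M|$ on $\mathcal C$. For non-real $z$, (4.4) gives $M(z)=\mathbf 1_{\Omega_n}\operatorname{tr}(A_N^{-1}-A_0^{-1})$. By Lemma 4.1(1), there is an integer $k\ge1$ such that, on bounded sets,
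$$
E|M(z)|\le\exp(K|\Im z|^{-k}).
$$
It remains to treat a neighbourhood of each real point $x_0$ of $\mathcal C$. We use a weight of Phragmén–Lindelöf type.

Choose $x_-<x_0<x_+$ with $[x_-,x_+]$ disjoint from $\mathcal I_\delta$. Take the rhombus with this diagonal whose sides make the angle $\pi/(6k)$ with the real axis, and put
$$
\chi(z)=\exp\{-(z-x_-)^{-2k}-(z-x_+)^{-2k}\}.
$$
On the rhombus, $\Re(z-x_\pm)^{-2k}\ge\frac12|z-x_\pm|^{-2k}$. So $\chi$ extends continuously to the closed rhombus, and $|\chi(z)|\le\exp(-c|\Im z|^{-2k})$ on its boundary, for some $c>0$. Hence $E|\chi M|\le K$ on the boundary. Since $\chi(x_0)\ne0$, Cauchy's formula for $\chi M$ gives $E|M|\le K$ near $x_0$. ∎

## Appendix A. Complements on the limiting parameters

### A.1. Analyticity

Here let $b(z)=-z\underline m(z)$ and
$$
k(z,\tilde z)=1-y+y\int\frac{z\tilde z\,dF^{y,H}(x)}{(z-x)(\tilde z-x)} .
$$
Both functions are analytic off $\mathcal I$, and $k(z,\bar z)>0$ there. Also $b$ has no zero off $\mathcal I$. Indeed, (2.1) reads $1-b=y\int tb(tb-z)^{-1}dH(t)$, which excludes a zero at $z\ne0$, while $b(0)=1-y>0$ if $0\notin\mathcal I$.

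For non-real $z,\tilde z$, subtracting two copies of (2.1) gives
$$
\{1-a(z,\tilde z)\}\,k(z,\tilde z)=b(z)b(\tilde z).\tag{A.1}
$$
Thus $a(z,\bar z)<1$, and by the Cauchy–Schwarz inequality
$$
|a(z,\tilde z)|^2\le a(z,\bar z)=1-|b(z)|^2/k(z,\bar z)<1.\tag{A.2}
$$
It follows that $|k(z,\tilde z)|\ge|b(z)b(\tilde z)|/2$, and by continuity this holds everywhere off $\mathcal I$. So (A.1) continues $a$ analytically, and (A.2) persists. The bound in (A.2) tends to zero as $z\to\infty$. Since $0\le\alpha\le1$, the functions $U$ and $V$, with principal logarithms, have the stated properties.

### A.2. Comparison with the formulas of [16]

Integrate (2.2) by parts. By (2.1), $\underline m'=\underline m^2/\{1-a(z,z)\}$, so
$$
EX_f=-\frac1{2\pi i}\oint f(z)\Big\{\frac\alpha{1-\alpha a(z,z)}+\beta\Big\}\frac{y\int t^2\underline m^3(1+t\underline m)^{-3}dH(t)}{1-a(z,z)}\,dz .
$$
This is the mean in [16]. The covariance becomes $-(4\pi^2)^{-1}\oint\!\oint f(z)g(\tilde z)\,\partial_z\partial_{\tilde z}V\,dz\,d\tilde z$, where, by (A.1),
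$$
\begin{aligned}
\partial_z\partial_{\tilde z}V={}&\frac{\underline m'(z)\underline m'(\tilde z)}{\{\underline m(z)-\underline m(\tilde z)\}^2}-\frac1{(z-\tilde z)^2}-\partial_z\partial_{\tilde z}\log(1-\alpha a)\\
&+\beta y\int\frac{t^2\,\underline m'(z)\underline m'(\tilde z)\,dH(t)}{\{1+t\underline m(z)\}^2\{1+t\underline m(\tilde z)\}^2}.
\end{aligned}
$$
The second term integrates to zero over disjoint contours, and the function called $a$ in [16] is our $\alpha a$.

This is the covariance of [16], after correcting misprints in the arXiv display: the sign of the logarithmic term and the factors in the $\beta$ term. As a check, $f(x)=g(x)=x$ in (2.2) gives $(1+\alpha+\beta)\,y\int t^2dH(t)$, which is the limit of $\operatorname{Var}(\operatorname{tr}S^0)$ computed from (F1).
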